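# Sampling observations and blocks together: upper and lower bounds for risk minimization on product domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an average of $n$ smooth convex functions plus a strongly convex separable term over a product of $l$ convex sets. We count partial gradients, each involving one function and one block. For every such pair, accelerated variance-reduced methods pay the square root of a condition number of the function, and accelerated coordinate methods pay that of the block. We give a method that pays the smaller of the two for each pair separately, up to a logarithm. This can improve both bounds by a factor of order $\sqrt n$. On products of polytopes with a quadratic regularizer, the method runs with block Frank-Wolfe steps. For linear predictors, a second method attains the same bound in operations on single entries of the data matrix.

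We also prove lower bounds for all randomized algorithms. They concern high-dimensional blocks with a common smoothness bound, in the ill-conditioned, high-accuracy regime. They match the upper bound up to a constant on dense problems, and up to logarithms on every sparsity pattern whose density is comparable to that of its densest subgraph.

## Introduction

Two devices are commonly used to make first order methods cheaper on large problems: looking at few observations, and moving few blocks of variables. Both apply to regularized empirical risk minimization (ERM) on a product domain,

$$\min_{x\in P_1\times\dots\times P_l}F(x):=\frac1n\sum_{i=1}^n f_i(x)+\sum_{j=1}^l r_j(x_j),\tag{0.1}$$

where the $f_i$ are smooth and convex and the $r_j$ are $\sigma$-strongly convex.

For Frank-Wolfe (FW) methods, linear convergence with sampled observations was proved in [10]. Linear convergence with block updates was proved in [5] by means of the Short Step Chain (SSC) of [21]. The thesis [26], which is our starting point, combines the two using geometrically growing samples. It leaves variance reduction and random block selection open. Behind these problems lies a more basic one: **how much can be gained by sampling observations and blocks at the same time?**

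Let $E$ be the set of pairs $(i,j)$ such that $f_i$ may depend on block $j$, and let $m=|E|$. Suppose that $\nabla f_i$ is $L_i$-Lipschitz and that $\nabla_jf_i$ is $L_{ij}$-Lipschitz in $x_j$. Every observation and every block then has a condition number,

$$\kappa_i=\frac{L_i}{n\sigma},\qquad \kappa_j=\frac{\sum_iL_{ij}}{n\sigma}.$$

Accelerated methods that sample observations [3, 7, 13, 25] and those that sample blocks [4, 14, 17, 19] lead, with the best sampling probabilities and up to logarithms, to the respective costs

$$\sum_{(i,j)\in E}\bigl(1+\sqrt{\kappa_i}\bigr)\qquad\text{and}\qquad\sum_{(i,j)\in E}\bigl(1+\sqrt{\kappa_j}\bigr)\tag{0.2}$$

in partial gradients $\nabla_jf_i$. Coordinate methods can also use the block constants of the average itself, when smaller ones are known. The choice between the two families is the subject of [9], and sparse implementations are studied in [1, 23].

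Methods that sample both indices include [6, 11, 20, 22]. Some of them profit from entries of very different magnitudes, and in that situation their bounds and ours are not comparable. When only a common bound on the $L_{ij}$ is given, we know of no earl" bound that improves on the smaller of the two sums in (0.2).

We show that the minimum can be taken *inside* the sum. Up to one logarithm, the cost of (0.1) is at most

$$W=\sum_{(i,j)\in E}\Bigl(1+\sqrt{\min\{\kappa_i,\kappa_j\}}\Bigr).\tag{0.3}$$

To read this bound, assume $L_{ij}\le L$ and put $\kappa=L/(n\sigma)$. The sums (0.2) are then governed by the degrees of the bipartite graph $E$. In contrast, $W\le m(1+\sqrt{2\alpha\kappa})$, where $\alpha$ is the largest ratio of edges to nodes in a subgraph of $E$. Up to a constant, $\alpha$ is the arboricity, so long rows and long columns are harmless unless they form a dense core. For instance, let $n=l$ and let $E$ consist of the diagonal, one full row and one full column. For $\kappa\ge1$, both sums in (0.2) have order $n^{3/2}\sqrt\kappa$, while $W$ has order $n\sqrt\kappa$.

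One might hope that the two speedups multiply, giving cost $m(1+\sqrt\kappa)$. Lower bounds obtained by stacking independent problems, as in [13, 16], do not exclude this. We prove that it is impossible. For dense problems with high-dimensional blocks, $\kappa\min\{n,l\}\ge4$ and small $\varepsilon$, the randomized complexity is

$$\Theta\Bigl(nl\sqrt{\kappa\min\{n,l\}}\;\log(1/\varepsilon)\Bigr).$$

In Chapter 1 we prove (0.3) for general $f_i$, counting partial gradients, and we obtain a variance-reduced FW method with SSC and random blocks. In Chapter 2 we treat linear predictors, for which (0.3) becomes a bound on the running time. Chapter 3 contains the lower bounds.

## Notation and preliminaries

Vector norms are Euclidean and matrix norms are operator norms. The sets $P_j\subset\mathbb R^{p_j}$ are nonempty, closed and convex, and their product is $P\subset\mathbb R^p$. Each $r_j$ is continuous and $\sigma$-strongly convex on $P_j$. Each $f_i$ is convex and smooth on all of $\mathbb R^p$, with known positive constants $L_i$ and $L_{ij}$ for $(i,j)\in E$. We set $L_{ij}=0$ outside $E$.

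The solution of (0.1) is $x^*$, with value $F^*$. The problem of [26], where $f_i$ is $\sigma_i$-strongly convex, takes this form after moving the terms $\sigma_i\|x\|^2/2$ into the regularizer.

Observations $i$ and blocks $j$ are regarded as distinct *nodes* of the graph $E$, and $v$ denotes a node of either kind. Its degree is $d_v$, and we assume $d_v\ge1$. The map $I_v$ places a vector in component $v$ and fills the other components with zeros.

A *block problem* is the minimization over $P_j$ of $r_j$ plus a linear function and a nonnegative multiple of $\|\cdot\|^2$. It does not involve the data.

We call a problem *uniform* if $L_{ij}\le L$ on $E$. In this case $L_i\le d_iL$ by [19, Lemma 2], so we may take $\kappa_v=\kappa d_v$. The following estimate is essentially due to Chiba and Nishizeki [8].

**Lemma 0.1.** *For a uniform problem, $W\le m(1+\sqrt{2\alpha\kappa})$.*

*Proof.* Let $V_t=\{v:d_v\ge t\}$. At most $\alpha|V_t|$ edges have both ends in $V_t$. Hence

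$$\sum_{(i,j)\in E}\min\{d_i,d_j\}\le\alpha\sum_{t\ge1}|V_t|=2\alpha m,$$

and the claim follows from the Cauchy-Schwarz inequality. ∎

# Chapter 1. A stochastic block-coordinate method with SSC

## 1.1 The algorithm

We give every node a rate, and we set

$$q_v=1+2\sqrt{\kappa_v},\qquad Q=\sum_vq_v,\qquad\eta=\frac1Q,\qquad\gamma=\frac{\eta}{1+\eta/2}.$$

When a block is updated, it reads all observations of higher or equal rate and only a random sample of the slower ones. Each pair is therefore visited at the rate of its slower end.

> **Algorithm 1** Stochastic block-coordinate method
>
> **Initialization** $x=x^{(0)}\in P$, tolerance $\delta\ge0$, and $w_i=s_i=x^{(0)}$ for all $i$. Store $\nabla_jf_i(s_i)$ for the pairs in $E$ with $q_i<q_j$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Set $w_i\leftarrow(1-\gamma)w_i+\gamma x$ for every $i$.
> 2. Draw a node $v$ with probability $\eta q_v$.
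> 3. If $v$ is an observation $i$, replace both $w_i$ and $s_i$ by $(w_i+s_i)/2$. Recompute the stored gradients of $f_i$.
> 4. If $v$ is a block $j$, do the following.
>    - For each neighbour $i$ with $q_i\ge q_j$, set $g_{ij}=\nabla_jf_i(w_i)$.
>    - For each other neighbour, draw an independent $\chi_i\sim\mathrm{Bernoulli}(q_i/q_j)$ and set
>    $$g_{ij}=\nabla_jf_i(s_i)+\chi_i\frac{q_j}{q_i}\bigl(\nabla_jf_i(w_i)-\nabla_jf_i(s_i)\bigr).$$
>    - With $g_j=\frac1n\sum_ig_{ij}$, find $u_j\in P_j$ whose value is within $\delta$ of the minimum over $P_j$ of
>    $$\Phi(y)=r_j(y)+\langle g_j,y\rangle+\frac{\sigma q_j}2\|y-x_j\|^2.$$
>    - Add $I_j(u_j-x_j)/q_j$ to every $w_i$. Then set $x_j\leftarrow u_j$.

The gradient $\nabla_jf_i(w_i)$ is not computed when $\chi_i=0$. The iterate $x$ is always feasible, whereas the points $w_i$ and $s_i$ need not be.

Separate evaluation points for the observations come from [13], the extrapolation in Step 4 from [17, 25], and the attraction towards a snapshot from [3]. The analysis shows that these mechanisms can act together, at a different rate on every node.

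## 1.2 Convergence analysis

In the proofs we divide $F$ and $\delta$ by $\sigma$ and absorb the factor $1/n$ into the $f_i$. Thus $r_j$ is $1$-strongly convex, $L_i=\kappa_i$ and $\sum_iL_{ij}=\kappa_j$. Define $g_j^*=\sum_i\nabla_jf_i(x^*)$ and

$$D_i(w)=f_i(w)-f_i(x^*)-\langle\nabla f_i(x^*),w-x^*\rangle,$$

$$G_j(y)=r_j(y)-r_j(x_j^*)+\langle g_j^*,y-x_j^*\rangle.$$

Convexity and the optimality of $x^*$ give, for $y\in P_j$ and $x\in P$,

$$D_i\ge0,\qquad G_j(y)\ge\tfrac12\|y-x_j^*\|^2,\qquad F(x)-F^*=\sum_iD_i(x)+\sum_jG_j(x_j).\tag{1.2.1}$$

Our potential is $V=\sum_iV_i+\sum_jV_j$, where

$$V_i=D_i(w_i)+\Bigl(1+\frac1{q_i}\Bigr)D_i(s_i),\qquad V_j=\frac12\|x_j-x_j^*\|^2+\frac{G_j(x_j)}{q_j}.$$

Fix the state at the beginning of an iteration and condition on it. We write $w_i'$ for the point after Step 1, and a superscript $+$ marks the end of the iteration. For every block $j$, let $g_j$ and $u_j$ be the random vectors that Step 4 would produce if $j$ were drawn. Put

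$$h_j=u_j-x_j,\qquad u=(u_1,\dots,u_l),\qquad N_i=\|\nabla f_i(w_i')-\nabla f_i(s_i)\|^2.$$

We need one lemma for each kind of node.

**Lemma 1.2.1.** *For every block $j$,*

$$\mathbb EV_j^+\le\Bigl(1-\frac\eta2\Bigr)V_j-\eta\,\mathbb E\Bigl[\langle g_j-g_j^*,u_j-x_j^*\rangle+\frac{q_j}2\|h_j\|^2\Bigr]+\eta(1+q_j)\delta.$$

*Proof.* The function $\Phi$ is $(1+q_j)$-strongly convex. Compare $u_j$ with the feasible point $(1-t)u_j+tx_j^*$, where $t=1/(1+q_j)$, and divide by $t$. This gives

$$\Phi(u_j)-\Phi(x_j^*)+\frac{q_j}2\|u_j-x_j^*\|^2\le(1+q_j)\delta.$$

Expanding $\Phi$, we obtain

$$G_j(u_j)+\frac{q_j}2\bigl(\|u_j-x_j^*\|^2-\|x_j-x_j^*\|^2\bigr)\le-\langle g_j-g_j^*,u_j-x_j^*\rangle-\frac{q_j}2\|h_j\|^2+(1+q_j)\delta.$$

Block $j$ is drawn with probability $\eta q_j$. So $\mathbb EV_j^+-V_j$ equals $\eta$ times the expectation of the left side, minus $\eta G_j(x_j)$. Finally, $V_j\le2G_j(x_j)$ by (1.2.1). ∎

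**Lemma 1.2.2.** *For every observation $i$,*

$$\mathbb EV_i^+\le\Bigl(1-\frac\eta4\Bigr)V_i+\eta\,\mathbb E\Bigl[\langle\nabla D_i(w_i'),u-x^*\rangle+\sum_j\frac{L_{ij}}{2q_j}\|h_j\|^2\Bigr]-\eta\frac{N_i}{q_i}.$$

*Proof.* We drop the index $i$ from $D$, $w$ and $s$. Apply the gradient inequality at $w'$ to the points $w$ and $x^*$, with weights $1-\gamma$ and $\gamma$. Multiplying by $1+\eta/2$ gives

$$\Bigl(1+\frac\eta2\Bigr)D(w')\le\Bigl(1-\frac\eta2\Bigr)D(w)+\eta\langle\nabla D(w'),x-x^*\rangle.\tag{1.2.2}$$

Let $c=(w'+s)/2$. Since $D$ is convex and $\kappa_i$-smooth,

$$D(a)\ge D(c)+\langle\nabla D(c),a-c\rangle+\frac{\|\nabla D(a)-\nabla D(c)\|^2}{2\kappa_i}.$$

Summing over $a\in\{w',s\}$ and using $q_i^2\ge4\kappa_i$, we get

$$D(w')+D(s)-2D(c)\ge\frac{N_i}{4\kappa_i}\ge\frac{N_i}{q_i^2}.$$

The expected change of $V_i$ caused by Step 3 is therefore

$$\eta q_i\Bigl[\Bigl(2+\frac1{q_i}\Bigr)D(c)-D(w')-\Bigl(1+\frac1{q_i}\Bigr)D(s)\Bigr]\le\frac\eta2\bigl(D(w')-D(s)\bigr)-\eta\frac{N_i}{q_i}.$$

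By block smoothness, the expected change caused by Step 4 is at most

$$\eta\sum_j\mathbb E\Bigl[\langle\nabla_jD(w'),h_j\rangle+\frac{L_{ij}}{2q_j}\|h_j\|^2\Bigr].$$

Add both changes to $D(w')+(1+1/q_i)D(s)$ and apply (1.2.2). The resulting coefficient of $D(s)$ is $1+1/q_i-\eta/2$, which is at most $(1-\eta/4)(1+1/q_i)$. ∎

We can now prove the first main result.

**Theorem 1.2.3.** *Under the standing assumptions, let $\Delta\ge F(x^{(0)})-F^*$ and $0<\varepsilon\le\Delta$. Run Algorithm 1 with*

$$K=\lceil4Q\ln(6Q^2\Delta/\varepsilon)\rceil,\qquad\delta=\varepsilon/(16Q^3).$$

*Then $\mathbb EF(x^{(K)})-F^*\le\varepsilon$. In expectation, the method uses*

- *$O\bigl(W\log(Q\Delta/\varepsilon)\bigr)$ partial gradients;*
- *$O\bigl(\sum_j(1+\sqrt{\kappa_j})\log(Q\Delta/\varepsilon)\bigr)$ block problems.*

*Proof.* Let $\zeta_j=g_j-\sum_i\nabla_jf_i(w_i')$. This error has mean zero. By independence of the $\chi_i$,

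$$\sum_j\frac{\mathbb E\|\zeta_j\|^2}{q_j}\le\sum_j\sum_{i:\,q_i<q_j}\frac{\|\nabla_jf_i(w_i')-\nabla_jf_i(s_i)\|^2}{q_i}\le\sum_i\frac{N_i}{q_i}.\tag{1.2.3}$$

Sum Lemmas 1.2.1 and 1.2.2 over all nodes. The inner products add up to

$$-\eta\sum_j\mathbb E\langle\zeta_j,u_j-x_j^*\rangle=-\eta\sum_j\mathbb E\langle\zeta_j,h_j\rangle\le\eta\sum_j\mathbb E\Bigl[\frac{q_j}4\|h_j\|^2+\frac{\|\zeta_j\|^2}{q_j}\Bigr].$$

The total coefficient of $\|h_j\|^2$ is $\eta\bigl(-q_j/4+\kappa_j/(2q_j)\bigr)\le0$. By (1.2.3), the terms in $N_i$ cancel the variances. Hence

$$\mathbb EV^+\le(1-\eta/4)V+2\delta.\tag{1.2.4}$$

By (1.2.1), the initial potential is at most $3\Delta$. Moreover $D_i(x)\le\kappa_i\|x-x^*\|^2/2$, so

$$F(x)-F^*\le\Bigl(\sum_i\kappa_i+Q\Bigr)V\le Q^2V.$$

Iterating (1.2.4) yields

$$\mathbb EF(x^{(K)})-F^*\le3Q^2e^{-K/(4Q)}\Delta+8Q^3\delta\le\varepsilon.$$

In one iteration, Step 4 evaluates the pair $(i,j)$ with probability $\eta\min\{q_i,q_j\}$, and Step 3 does so with at most the same probability. The expected number of partial gradients, including the initialization, is thus at most $m+4WK/Q$. Block $j$ is drawn $Kq_j/Q$ times on average. ∎

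**Obs.** With tolerances $\delta_k=\delta_0(1-\eta/8)^k$, inequality (1.2.4) gives $\mathbb EF(x^{(k)})-F^*=O((1-\eta/8)^k)$. By Markov's inequality and the Borel-Cantelli lemma, the convergence is then also linear almost surely.

## 1.3 Solving the block problems with SSC

Suppose now that $r_j=\frac\sigma2\|\cdot\|^2$ and that $P_j$ is a polytope given by a linear minimization oracle (LMO). Then $\Phi$ is quadratic, with Hessian equal to $\Lambda=\sigma(1+q_j)$ times the identity.

We recall the SSC of [21], started at $\bar y\in P_j$ with $g=-\nabla\Phi(\bar y)$. At its current point $y^t$, the chain stops if $y^t$ maximizes $\langle g,\cdot\rangle$ on $P_j$. Otherwise it chooses a feasible unit direction $e^t$ and considers the trust region

$$\{y:\Lambda\|y-\bar y\|^2\le\langle g,y-\bar y\rangle\}\ \cap\ \{y:\Lambda\|y-\bar y\|\le\langle g,e^t\rangle\}.$$

If $y^t$ is outside this region, the chain stops. If not, it takes the maximal step along $e^t$, unless the region ends first. In that case it stops on the boundary.

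We use the following facts from [5, 21] about away-step and pairwise directions on a polytope. The chain is finite and needs one LMO call. It also satisfies the *angle condition* $\langle g,e^t\rangle\ge\tau\pi_t$. Here $\pi_t$ is the norm of the projection of $g$ on the tangent cone at $y^t$, and $\tau\in(0,1]$ depends only on the polytope.

The next lemma uses the arguments of those papers.

**Lemma 1.3.1.** *One SSC multiplies $\Phi-\min_{P_j}\Phi$ by at most $1-\tau^2/5$.*

*Proof.* We may assume that $\bar y$ is not optimal. Let $y^+$ be the output and $\Gamma=\langle g,y^+-\bar y\rangle>0$. Every point of the chain lies in the first ball, so

$$\Lambda\|y^t-\bar y\|^2\le\langle g,y^t-\bar y\rangle\le\Gamma.$$

In particular $\Phi(\bar y)-\Phi(y^+)\ge\Gamma/2$.

We claim that $\tau\pi_t\le\sqrt{\Lambda\Gamma}$ for some $t$. There are three ways to stop.

- At a maximizer of $\langle g,\cdot\rangle$, we have $\pi_t=0$.
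- On the boundary of the second ball or outside it, the last slope $\langle g,e^t\rangle$ is at most $\Lambda\|y^+-\bar y\|\le\sqrt{\Lambda\Gamma}$.
- On the boundary of the first ball, $\Lambda\|y^+-\bar y\|^2=\Gamma\ge\|y^+-\bar y\|\min_t\langle g,e^t\rangle$. So the smallest slope satisfies the same bound.

For this $t$ and any $y\in P_j$,

$$\langle g,y-\bar y\rangle\le\Gamma+\frac{\sqrt{\Lambda\Gamma}}\tau\Bigl(\|y-\bar y\|+\sqrt{\Gamma/\Lambda}\Bigr).$$

Subtracting $\frac\Lambda2\|y-\bar y\|^2$ gives

$$\Phi(\bar y)-\Phi(y)\le\Gamma\Bigl(1+\frac1\tau+\frac1{2\tau^2}\Bigr)\le\frac{5\Gamma}{2\tau^2}.\qquad∎$$

**Corollary 1.3.2.** *Let $r_j=\frac\sigma2\|\cdot\|^2$. Let the $P_j$ be polytopes of diameter at most $D$ and angle constant at least $\tau$. Then Theorem 1.2.3 holds for a projection-free method that solves each block problem with*

$$1+\bigl\lceil5\tau^{-2}\ln(1+\sigma QD^2/\delta)\bigr\rceil$$

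*calls to the LMO of that block. The number of partial gradients does not depend on $\tau$.*

*Proof.* Start from a vertex minimizing $\langle\nabla\Phi(x_j),\cdot\rangle$. Its error is at most $\Lambda D^2/2\le\sigma QD^2$. Then apply Lemma 1.3.1 repeatedly. ∎

# Chapter 2. Linear predictors

Theorem 1.2.3 counts oracle calls, but forming the argument of $f_i$ may require reading a whole row of data. In this chapter we account for that cost as well. We assume

$$f_i(x)=\varphi_i\Bigl(\sum_jA_{ij}x_j\Bigr),$$

where $\varphi_i$ is convex with $L$-Lipschitz gradient and $A_{ij}=0$ outside $E$. The entries $A_{ij}$ may be numbers or matrices.

A *direct product* multiplies a vector by one $A_{ij}$, and a *transposed product* multiplies it by one $A_{ij}^\top$. We take

$$\kappa_i=\kappa\|A_{i\cdot}\|^2,\qquad\kappa_j=\kappa\|A_{\cdot j}\|^2,\qquad\kappa=L/(n\sigma),$$

or any known upper bounds on these numbers, and we define $W$ by (0.3).

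## 2.1 The algorithm

We first put observations and blocks on an equal footing. Let $B=\sqrt\kappa A$ and

$$\psi_i(t)=\frac1n\varphi_i\bigl(\sqrt{n/L}\;t\bigr),\qquad\psi_j(t)=\max_{y\in P_j}\{\sqrt\sigma\langle t,y\rangle-r_j(y)\}.$$

All these functions are convex with $1$-Lipschitz gradient, and so is $\psi(\theta)=\sum_v\psi_v(\theta_v)$. Evaluating $\nabla\psi_v$ takes one gradient of a loss or one block problem, which in this chapter is solved exactly.

For $z=(\xi,y)$, with $\xi$ indexed by blocks and $y$ by observations, define $Sz=(-B^\top y,B\xi)$. The map $S$ is skew-symmetric and $\|SI_v\|^2\le\kappa_v$. Put

$$\xi^*=\sqrt\sigma x^*,\qquad y_i^*=\nabla\psi_i((B\xi^*)_i),\qquad z^*=(\xi^*,y^*),\qquad\theta^*=Sz^*.$$

The optimality of $x^*$ says that $z^*=\nabla\psi(\theta^*)$.

In this chapter the rates are $q_v=4+2\sqrt{\kappa_v}$. As before, $Q=\sum_vq_v$ and $\eta=1/Q$.

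> **Algorithm 2** Method for linear predictors
>
> **Initialization** $\theta=0$ and $\bar z=0$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Set $\theta'=(1-\eta)\theta+\eta S\bar z$.
> 2. Draw $v$ with probability $\eta q_v$ and set $h=\nabla\psi_v(\theta_v')-\bar z_v$.
> 3. Set $\theta\leftarrow\theta'+SI_vh/q_v-I_vh/2$ and $\bar z\leftarrow\bar z+I_vh$.
>
> **Output** $\hat x_j=\nabla\psi_j((S\bar z)_j)/\sqrt\sigma$ for every $j$.

The estimator is of the type used for saddle point problems in [20]. The term $-I_vh/2$ plays the role of the anchoring in [2], and the use of dual averaging for lazy updates follows [23].

The method is never executed as written. We combine a change of variables as in [14] with an orientation of the edges, a device used for dynamic matrix-vector products in [12].

**Lemma 2.1.1.** *An iteration of Algorithm 2 can be executed with one evaluation of some $\nabla\psi_v$ and, in expectation, at most $8W/Q$ products. The remaining work is a constant number of vector operations at single nodes per product and per iteration.*

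*Proof.* Let $\rho=1-\eta$. Before iteration $k$ we represent $\theta$ as

$$\theta=S(\bar z+\rho^kc)+\rho^ke,$$

starting from $c=e=0$. Step 1 only replaces $k$ by $k+1$. Step 3 amounts to

$$\bar z_v\leftarrow\bar z_v+h,\qquad c_v\leftarrow c_v+\rho^{-k-1}(1/q_v-1)h,\qquad e_v\leftarrow e_v-\rho^{-k-1}h/2.$$

Write $u\prec v$ if $q_u<q_v$, breaking ties by a fixed order. Node $v$ stores the sums

$$a_v=\sum_{u\prec v}S_{vu}\bar z_u,\qquad a_v'=\sum_{u\prec v}S_{vu}c_u.$$

When $v$ is drawn, it computes

$$\theta_v'=a_v+\rho^{k+1}(a_v'+e_v)+\sum_{u\succ v}S_{vu}(\bar z_u+\rho^{k+1}c_u).$$

Then, for each neighbour $u\succ v$, it computes $S_{uv}h$ and adds the appropriate multiples to $a_u$ and $a_u'$.

An edge thus costs two products, and only when its slower end is drawn. The expected cost is $2\eta\sum_E\min\{q_i,q_j\}\le8W/Q$. ∎

## 2.2 Convergence analysis

Define

$$D(\theta)=\psi(\theta)-\psi(\theta^*)-\langle z^*,\theta-\theta^*\rangle,\qquad V=D(\theta)+\tfrac14\|\bar z-z^*\|^2.$$

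**Lemma 2.2.1.** *Every iteration of Algorithm 2 satisfies $\mathbb EV^+\le(1-\eta)V$.*

*Proof.* Let $z=\nabla\psi(\theta')$ and $h_v=z_v-\bar z_v$, so that $\nabla D(\theta')=z-z^*$. Convexity and smoothness give

$$D(\theta)\ge D(\theta')+\langle z-z^*,\theta-\theta'\rangle,$$

$$0=D(\theta^*)\ge D(\theta')+\langle z-z^*,\theta^*-\theta'\rangle+\tfrac12\|z-z^*\|^2.$$

Combining these with weights $1-\eta$ and $\eta$, we obtain

$$D(\theta')\le(1-\eta)D(\theta)+\eta\langle z-z^*,S(\bar z-z^*)\rangle-\frac\eta2\|z-z^*\|^2.\tag{2.2.1}$$

The vectors $SI_vh_v$ and $I_vh_v$ are orthogonal. Hence, by smoothness,

$$\mathbb ED(\theta^+)\le D(\theta')+\eta\langle z-z^*,S(z-\bar z)\rangle+\eta\sum_vq_v\Bigl[\Bigl(\frac{\kappa_v}{2q_v^2}+\frac18\Bigr)\|h_v\|^2-\frac12\langle z_v-z_v^*,h_v\rangle\Bigr].\tag{2.2.2}$$

We also have

$$\tfrac14\mathbb E\|\bar z^+-z^*\|^2=\tfrac14\|\bar z-z^*\|^2+\eta\sum_vq_v\Bigl[\frac12\langle z_v-z_v^*,h_v\rangle-\frac14\|h_v\|^2\Bigr].\tag{2.2.3}$$

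Add (2.2.1)–(2.2.3). The terms containing $S$ sum to $\eta\langle z-z^*,S(z-z^*)\rangle=0$. The coefficient of $\|h_v\|^2$ is $-\frac\eta2(q_v/4-\kappa_v/q_v)$. This is at most $-\eta/2$, because $q_v^2/4-\kappa_v=4+4\sqrt{\kappa_v}\ge q_v$. Therefore

$$\mathbb EV^+\le V-\eta D(\theta)-\frac\eta2\bigl(\|z-z^*\|^2+\|z-\bar z\|^2\bigr)\le(1-\eta)V.\qquad∎$$

**Theorem 2.2.2.** *Consider (0.1) with linear predictors. Let*

$$\Delta\ge\sigma\|x^*\|^2+\frac1{nL}\sum_i\|\nabla\varphi_i((Ax^*)_i)\|^2,\qquad0<\varepsilon\le\Delta.$$

*After $K=\lceil Q\ln(Q^6\Delta/\varepsilon)\rceil$ iterations, the output of Algorithm 2 satisfies $\mathbb EF(\hat x)-F^*\le\varepsilon$. The expected number of products is $O(W\log(Q\Delta/\varepsilon))$.*

*Suppose moreover that the entries are real numbers, and that arithmetic operations, random draws, derivatives $\varphi_i'$ and block problems have unit cost. Then, using the exact row and column norms, the expected running time is*

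$$O\Bigl(\Bigl(m+\sqrt{\frac L{n\sigma}}\sum_{(i,j)\in E}\min\{\|A_{i\cdot}\|,\|A_{\cdot j}\|\}\Bigr)\log\frac{Q\Delta}\varepsilon\Bigr).$$

*Proof.* We have $\|z^*\|^2\le\Delta$ and $\|B\|\le\sum_i\sqrt{\kappa_i}\le Q/2$. The initial potential is thus at most $\frac12\|Sz^*\|^2+\frac14\|z^*\|^2\le Q^2\Delta$.

Let $\hat\xi=\sqrt\sigma\hat x$, and let $\bar y$ be the part of the final $\bar z$ indexed by observations. Put

$$G=\sum_j\bigl(r_j(\hat x_j)-r_j(x_j^*)\bigr)+\langle B^\top y^*,\hat\xi-\xi^*\rangle\ge\tfrac12\|\hat\xi-\xi^*\|^2.$$

The optimality of $\hat x_j$ in its block problem and the Lipschitz continuity of $\nabla\psi_j$ give

$$G\le\langle B^\top(y^*-\bar y),\hat\xi-\xi^*\rangle\le\|B\|^2\|\bar y-y^*\|^2\le Q^2V.$$

By smoothness of the losses,

$$F(\hat x)-F^*\le G+\tfrac12\|B\|^2\|\hat\xi-\xi^*\|^2\le(1+\|B\|^2)G\le Q^4V.$$

Lemma 2.2.1 now gives the accuracy. Lemma 2.1.1 bounds the products, and the output requires $m$ more.

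For scalar entries, $\sqrt{\kappa_v}\le\sum_u|S_{uv}|$ and $|S_{uv}|^2\le\min\{\kappa_u,\kappa_v\}$. Hence $Q=O(W)$, so the $K$ evaluations and draws fit within the same bound. The preprocessing takes time $O(m)$. ∎

**Obs.** The theorem covers ridge regression, and least squares or logistic regression with a strongly convex elastic net penalty and box constraints. If $|A_{ij}|\le1$, Lemma 0.1 applies. A bipartite graph has $\alpha\le\sqrt m/2$, so $W=O(m+m^{5/4}\sqrt\kappa)$ for *every* such matrix. Both sums in (0.2) can be as large as $m^{3/2}\sqrt\kappa$, up to a constant.

# Chapter 3. Lower bounds

Our hard instances are ridge regression problems with $\|A_{ij}\|\le1$, and hence they are uniform. The algorithm knows everything except the matrices $A_{ij}$. It has exact arithmetic and may query arbitrary vectors.

We charge only for transposed products. Direct products are free, provided their number is bounded in advance. A partial gradient takes one transposed product and at most $l$ direct ones, and a function value takes only direct ones. So the bounds apply to the models of both previous chapters.

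The construction spreads Nesterov's chain [18] over the tree of walks of the graph $E$. Branching makes the chain stiffer without increasing any $\|A_{ij}\|$. To advance along it, an algorithm must visit the edges of most walks in the right order.

## 3.1 Hidden directions on a forest

We use random rotations, as in [24], to pass to arbitrary algorithms. Since our oracle is linear, we need an argument that also controls the amplification of small components.

Let $\mathcal T$ be a finite rooted forest with a copy of $\mathbb R^N$ at each vertex. Every non-root vertex $\omega$, with parent $\omega^-$, carries an independent Haar orthogonal matrix $U_\omega$. Let $v_\omega=e_1$ at the roots and $v_\omega=U_\omega v_{\omega^-}$ elsewhere.

An *elementary query* either sends a vector down from $\omega^-$ through $U_\omega$, or sends a vector up from $\omega$ through $U_\omega^\top$. Initially only the roots are *reached*. A downward query from a reached vertex makes its target reached.

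**Lemma 3.1.1.** *For every $\mathcal T$ and $M$ there is an $N$ with the following property. Suppose a deterministic adaptive algorithm makes at most $M$ elementary queries and returns a vector $y_\omega$ at every vertex. Then, with probability at least $9/10$,*

$$|\langle y_\omega,v_\omega\rangle|\le\|y_\omega\|/2\quad\text{at all unreached vertices.}$$

*Proof.* Split each query into announcing its input and receiving its answer. Treat the final vectors as announcements. There are at most $M'=2M+|\mathcal T|$ operations.

Let $K_\omega$ be the span of the vectors announced or received at $\omega$. Let $\beta_t$ be the largest norm of the projection of $v_\omega$ on $K_\omega$, over the vertices still unreached after $t$ operations. Thus $\beta_0=0$.

Put $\zeta=3^{-M'}/2$. We show that

$$\beta_{t+1}\le3\beta_t+2\zeta\tag{3.1.1}$$

except with probability at most $M'/((N-M')\zeta^2)$. Given the past, the matrices are independent, and each is uniform among the orthogonal matrices consistent with its answers.

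*An announcement at an unreached vertex $\omega$.* This adds to $K_\omega$ at most one unit vector $w\perp K_\omega$, determined by the past. Let $O$ be an orthogonal map fixing $K_\omega$ pointwise. Replace $U_\omega$ by $OU_\omega$, and replace $U_{\omega'}$ by $U_{\omega'}O^\top$ for every child $\omega'$. This preserves the conditional law and replaces $v_\omega$ by $Ov_\omega$. Hence $\mathbb E\langle w,v_\omega\rangle^2\le1/(N-M')$. By Markov's inequality, $|\langle w,v_\omega\rangle|\le\zeta$ with the required probability.

*An answer whose target $b$ remains unreached.* The source $a$ is then unreached too, in either direction of the query. Let $U$ be the applied matrix, so that $Uv_a=v_b$. Let $X\subset K_a$ be the subspace on which $U$ is known from earlier queries on this edge.

If the input lies in $X$, nothing changes. Otherwise let $x\in K_a$ be its normalized component orthogonal to $X$. The answer adds $y=Ux$ to $K_b$, and $y$ is uniform on the unit sphere of $(UX)^\perp$. Let $\Pi$ be the projection on the old $K_b$. Then $\mathbb E\|\Pi y\|^2\le M'/(N-M')$, so $\|\Pi y\|\le\zeta$ with the required probability. Moreover,

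$$|\langle y,v_b\rangle|=|\langle x,v_a\rangle|\le\beta_t.$$

The new unit direction $w=(y-\Pi y)/\|y-\Pi y\|$ therefore satisfies $|\langle w,v_b\rangle|\le2(\beta_t+\zeta)$. This proves (3.1.1).

Other operations cannot increase $\beta_t$. For large $N$, a union bound shows that (3.1.1) holds at all steps with probability at least $9/10$. Then the final value of $\beta_t$ is less than $3^{M'}\zeta=1/2$. ∎

## 3.2 The hard instance

**Definition.** A connected subgraph $H$ of $E$ with $m_H$ edges is *$(k,\nu)$-mixing* if it has the following two properties.

- All its degrees are at least $k$.
- For the simple random walk on $H$ started at any block, the $\nu$-th edge traversed from an observation to a block equals any given edge with probability at most $2/m_H$.

The complete bipartite graph is $(\min\{n,l\},1)$-mixing.

**Theorem 3.2.1.** *Suppose $E$ contains node-disjoint $(k,\nu)$-mixing subgraphs with $m'$ edges in total. Assume $\kappa k\ge4$ and $0<\varepsilon\le(20\kappa k)^{-2}$, and fix any bound on the number of direct products. Then there are block dimensions for which the following holds. For every randomized algorithm that makes fewer than*

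$$\frac{m'}{22}\Bigl\lfloor\frac{\sqrt{\kappa k}\,\ln(1/\varepsilon)}{8\nu}\Bigr\rfloor$$

*transposed products, there is a ridge regression problem on a product of cubes on which its error exceeds $\varepsilon$ with probability at least $9/10$. This problem has pattern $E$, entries with $\|A_{ij}\|\le1$, and $0\le F^*\le F(0)=1/2$.*

*Proof.* Let $h$ be the integer part in the statement. We may assume $h\ge1$. Put $\lambda=\sqrt{\kappa k}/2\ge1$ and $T=h\nu+1$. In the variables $\xi=\sqrt\sigma x$, the objective will be

$$F=\tfrac12\|B\xi-b\|^2+\tfrac12\|\xi\|^2,\qquad B=\sqrt\kappa A.$$

*The forest.* In each of the subgraphs $H$, fix an observation $i_1$. The vertices of the tree of $H$ are the nonempty prefixes of the walks $(i_1,j_1,\dots,i_T,j_T)$ in $H$. The *type* of a vertex is the last node of its walk. Let $\pi(\omega)$ be the probability of the prefix $\omega$ under the simple random walk.

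Equip this forest with the matrices of Section 3.1. The space of a node of $E$ is the direct sum of the spaces at the vertices of that type. Unused nodes receive one dummy coordinate.

*The matrix.* Give the tree edge above $\omega$ the weight $\lambda\sqrt{\pi(\omega)/\pi(\omega^-)}$. Along this edge, $B$ maps the end of block type to the end of observation type. It applies the weight times $U_\omega$ if this direction is downward, and the weight times $U_\omega^\top$ otherwise.

Consider the tree edges that join types $i$ and $j$. Those whose parent has type $i$ form a matching, and so do those whose parent has type $j$. All weights are at most $\lambda/\sqrt k$. Hence $\|B_{ij}\|\le2\lambda/\sqrt k=\sqrt\kappa$, as required.

Let $b$ equal $\sqrt{m_H/m'}\,e_1$ at the root of $H$ and vanish elsewhere. Then $F(0)=1/2$ and the unconstrained minimizer has norm at most $1$. We take the constraints $\|\xi_j\|_\infty\le1$, which it satisfies.

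*The solution.* In one tree, the vector $(\sqrt{\pi(\omega)}\,v_\omega)_\omega$ restricted to any level has norm one. Call it $u_t$ on the level of $j_t$ and $u_t'$ on the level of $i_t$. With $u_0=u_{T+1}'=0$,

$$Bu_t=\lambda(u_t'+u_{t+1}'),\qquad B^\top u_t'=\lambda(u_{t-1}+u_t).$$

On this tree, the solution of $(B^\top B+I)\xi=B^\top b$ therefore lies in the span of the $u_t$. It is

$$\xi^*=\sqrt{\frac{m_H}{m'}}\;\frac1\lambda\sum_{t=1}^T(-1)^{t-1}a_tu_t,$$

where $a_0=1$ and $(a_t)$ minimizes $\sum_{t=1}^T[(a_t-a_{t-1})^2+a_t^2/\lambda^2]$. The optimality conditions are $a_{t+1}-2a_t+a_{t-1}=a_t/\lambda^2$, with $a_{T+1}=a_T$. Their solution is

$$a_t=\frac{\cosh(\vartheta(T+\frac12-t))}{\cosh(\vartheta(T+\frac12))},\qquad2\sinh\frac\vartheta2=\frac1\lambda.$$

Since $\vartheta\le1/\lambda$, we get $a_T\ge e^{-T/\lambda}$.

*The reached leaves.* Simulate each product on $(i,j)$ by one elementary query on every tree edge joining these types. A vertex of block type can become reached only during a transposed product. A vertex of observation type can become reached only during a direct product. Hence a leaf is reached only if its pairs $(i_1,j_1),\dots,(i_T,j_T)$ form a subsequence of the sequence of transposed products.

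Fix any such sequence, and let $M_H$ of its terms belong to $H$. Under $\pi$, the $h$ pairs with indices $1+\nu,1+2\nu,\dots,1+h\nu$ take prescribed values with probability at most $(2/m_H)^h$. The reached leaves of this tree thus have total probability at most

$$\binom{M_H}h\Bigl(\frac2{m_H}\Bigr)^h\le\Bigl(\frac{2eM_H}{hm_H}\Bigr)^h.$$

This is at most $1/2$ when $M_H\le hm_H/11$. Since $\sum_HM_H<hm'/22$, the subgraphs with this property contain at least $m'/2$ edges. Consequently

$$\sum_{\text{unreached leaves}}\|\xi_\omega^*\|^2\ge\frac{a_T^2}{4\lambda^2}.\tag{3.2.1}$$

This holds for every sequence of products within the budget, however it was chosen.

*The error.* Fix the random choices of the algorithm and take $N$ from Lemma 3.1.1. With probability at least $9/10$, the output $\hat\xi$ satisfies $\|\hat\xi_\omega-\xi_\omega^*\|^2\ge\frac34\|\xi_\omega^*\|^2$ at every unreached leaf, because $\xi_\omega^*$ is a multiple of $v_\omega$. By strong convexity and (3.2.1),

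$$F(\hat\xi)-F^*\ge\frac3{32\lambda^2}e^{-2T/\lambda}>\frac{e^{-2h\nu/\lambda}}{80\lambda^2}\ge\frac{\sqrt\varepsilon}{20\kappa k}\ge\varepsilon.$$

Averaging over the random choices of the algorithm shows that some fixed choice of the matrices has the required failure probability. ∎

## 3.3 Dense and sparse patterns

On these instances one may take $\Delta=1$ in Theorem 1.2.3, with $x^{(0)}=0$, and in Theorem 2.2.2. By Markov's inequality, either method can be run with accuracy $\varepsilon/10$ and stopped at ten times its expected cost. It then succeeds with probability at least $4/5$. So the upper and lower bounds can be compared directly.

**Corollary 3.3.1.** *Consider uniform problems with the full pattern, arbitrary block dimensions, initial error at most $1$ and $\kappa\min\{n,l\}\ge4$. For all sufficiently small $\varepsilon$, depending on $n$, $l$ and $\kappa$, the number of partial gradients needed to reach error $\varepsilon$ with probability $4/5$ is*

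$$\Theta\Bigl(l\sqrt{\frac{n\min\{n,l\}\,L}\sigma}\;\log\frac1\varepsilon\Bigr),$$

*with absolute constants.*

*Proof.* Apply Theorem 3.2.1 with $k=\min\{n,l\}$, $\nu=1$ and $m'=nl$. For the upper bound, apply Theorem 1.2.3 with $\varepsilon\le1/Q$. ∎

**Obs.** On dense uniform problems, therefore, one of the two classical families is already optimal: sampling observations when $n\ge l$, and sampling blocks when $l\ge n$. The gain in (0.3) comes from problems that call for different choices in different parts of the data.

For other patterns we use a standard decomposition into expanders.

**Lemma 3.3.2.** *A bipartite graph with $m_0\ge1$ edges and $m_0/\varrho$ nodes contains node-disjoint $(\varrho/4,\nu)$-mixing subgraphs with at least $m_0/2$ edges in total, where $\nu=O(\log^3(2m_0))$.*

*Proof.* Let $\phi=1/(8\log_2(2m_0))$. The volume of a set of nodes is the sum of its current degrees. Repeat the following operations as long as one applies.

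- Delete a node of degree less than $\varrho/4$.
- Find a set $X$ in a component, with at most half of its volume, that is left by fewer than $\phi\operatorname{vol}(X)$ edges. Delete these edges.

The first operation removes at most $m_0/4$ edges in total. For the second, charge $\phi$ to each edge end in $X$. The volume of its component at least halves, so each edge end is charged at most $\log_2(2m_0)$ times. This operation thus also removes at most $m_0/4$ edges.

Every remaining component $H$ has minimum degree at least $\varrho/4$ and conductance at least $\phi$. By Cheeger's inequality [15, Chapter 13], the second eigenvalue of its random walk is at most $1-\phi^2/2$.

The spectrum of a bipartite graph is symmetric. So the two-step walk on observations has nontrivial eigenvalues in $[0,e^{-\phi^2}]$. Its stationary probabilities are $d_i/m_H\ge1/m_0$, with degrees taken in $H$. After $t$ steps, its probabilities exceed the stationary ones by a factor of at most $1+m_0e^{-\phi^2t}$ [15, Chapter 12]. The next edge is uniform among the $d_i$ edges at $i$, so $\nu=1+\lceil\phi^{-2}\ln m_0\rceil$ suffices. ∎

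Combining this lemma with Theorem 3.2.1 gives a bound for every pattern.

**Corollary 3.3.3.** *Let $E$ have a subgraph with $m_0$ edges and $m_0/\varrho$ nodes. Assume $\kappa\varrho\ge16$ and $0<\varepsilon\le(5\kappa\varrho)^{-2}$. On uniform problems with pattern $E$, high-dimensional blocks and initial error at most $1$, every randomized algorithm that reaches error $\varepsilon$ with probability $4/5$ needs at least*

$$\frac{m_0}{44}\Bigl\lfloor\frac{c\sqrt{\kappa\varrho}\,\ln(1/\varepsilon)}{\log^3(2m_0)}\Bigr\rfloor$$

*partial gradients in the worst case, where $c>0$ is an absolute constant. The same holds for products in the model of Chapter 2.*

**Obs.** Suppose that the density $m/(n+l)$ of the whole pattern is within a constant factor of $\alpha$. This holds for all biregular patterns and all patterns of bounded arboricity. Taking $m_0=m$, the corollary and Lemma 0.1 show that the complexity is $m\sqrt{\alpha\kappa}\,\log(1/\varepsilon)$ up to a factor $O(\log^3(2m))$, provided $\kappa m/(n+l)\ge16$ and $\varepsilon$ is small.

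## Conclusions

For strongly convex ERM on a product domain, the choice between sampling observations and sampling blocks can be made separately for each pair. We proved this in partial gradients for general smooth convex losses, and in running time for linear predictors. With a quadratic regularizer on polytopes, the first method is a variance-reduced block FW method with SSC and random selection.

The lower bounds show that the dependence on the density of the data cannot be removed. They settle the dense uniform case up to constants, and uniform patterns without a much denser core up to logarithms, in the regimes stated above.

We did not determine the complexity of every pattern. A gap remains when a small dense core lies inside a much sparser graph, and when the $L_{ij}$ vary widely. Our lower bounds also use matrix-valued entries, so they do not limit algorithms that read a scalar matrix in full and then compute freely.

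## Bibliography

[1] A. Alacaoglu, V. Cevher, S. J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684.

[2] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[3] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.

[4] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.

[5] I. Bomze, F. Rinaldi, D. Zeffiro. Projection free methods on product domains. arXiv:2302.04839.

[6] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. FOCS, 2020.

[7] A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim., 2018.

[8] N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. SIAM J. Comput., 1985.

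[9] D. Csiba, P. Richtárik. Coordinate descent faceoff: primal or dual? ALT, 2018.

[10] D. Goldfarb, G. Iyengar, C. Zhou. Linear convergence of stochastic Frank Wolfe variants. AISTATS, 2017.

[11] J. Konečný, Z. Qu, P. Richtárik. Semi-stochastic coordinate descent. Optim. Methods Softw., 2017.

[12] T. Kopelowitz, R. Krauthgamer, E. Porat, S. Solomon. Orienting fully dynamic graphs with worst-case time bounds. ICALP, 2014.

[13] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[14] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

[15] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[16] M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.

[17] Q. Lin, Z. Lu, L. Xiao. An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. SIAM J. Optim., 2015.

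[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

[20] B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

[21] F. Rinaldi, D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. Comput. Optim. Appl., 2023.

[22] Z. Shen, H. Qian, C. Zhang, T. Zhou. Accelerated variance reduced block coordinate descent. arXiv:1611.04149.

[23] C. Song, C. Y. Lin, S. J. Wright, J. Diakonikolas. Coordinate linear variance reduction for generalized linear programming. NeurIPS, 2022.

[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[25] Y. Zhang, L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. JMLR, 2017.

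[26] Thesis on stochastic block-coordinate Frank-Wolfe methods with Short Step Chain on product domains. The copy consulted does not give its title or author.
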